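\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\barD}{\overline{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{Online Large-Margin Classification with One Vector:\\ Tight Bounds on the Cost of Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perceptron and most of its variants store one vector, and their mistake bounds deteriorate as the data move away from the origin. The online maximum margin algorithm of Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen stores two, one dual certificate per class, and is unaffected by translation. We ask whether the second vector is necessary, or whether better step sizes and bias updates can replace it. The answer has a sharp threshold. Let $\gamma_*$ be the margin, $D_+,D_-$ the class diameters, and $\barD$ the largest norm of a point. If $\min\{D_+,D_-\}<4\gamma_*$, one vector suffices for a mistake bound independent of $\barD$. Above this threshold, the optimal mistake bound with one vector has order $\min\{\barD^2/\gamma_*^2,\ D_+D_-\barD/\gamma_*^3\}$. The second rate, which is linear in $\barD$, is attained by a perceptron with a new bias update. If the bias is zero, or is learned by appending a constant coordinate, no step-size rule improves the order of Novikoff's quadratic bound. These lower bounds hold in dimension three.
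\end{abstract}

\section{Introduction}

Online linear classification is one of the oldest models of learning from a data stream. Its basic algorithm is the perceptron \cite{Ros}, which adds each misclassified point, with its sign, to a weight vector. Novikoff \cite{Nov} showed that it makes $O(\barD^2/\gamma_*^2)$ mistakes on points of norm at most $\barD$ separated with margin $\gamma_*$. Many later methods keep this form and change only the coefficients. Examples are ROMMA \cite{LL}, Euclidean ALMA \cite{Gen}, passive-aggressive methods \cite{Cra}, and perceptrons with weight shrinking \cite{PT} or general step sizes \cite{BT}. We call these \emph{one-vector algorithms}.

The parameter $\barD$ depends on the position of the origin, which is irrelevant to the classification task. Uncentered inputs have long been known to slow gradient methods \cite{LKS}. Recently, Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen \cite{HKNS} made translation invariance a design principle for online classification. Their efficient online maximum margin algorithm (e-OMM) keeps one \emph{dual certificate} in the convex hull of each class, as in nearest point methods \cite{Gil,HP}. Its mistake bound involves only $\gamma_*$ and the class diameters $D_+,D_-$. They exhibit streams on which it makes two mistakes while the perceptron makes arbitrarily many. In their experiments, ROMMA and ALMA degrade sharply under translation, whereas PUMMA \cite{IHT} is unaffected.

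Every invariant method in that comparison stores at least two vectors, and every other method stores one. This suggests a question: \emph{is the second vector necessary?} We do not insist on exact invariance. We ask how small the mistake bound of a one-vector algorithm can be as a function of $D_+,D_-,\barD$ and $\gamma_*$.

The known lower bounds do not settle this. The example in \cite[Example 5.1]{HKNS} concerns one particular step-size rule. The usual proof that Novikoff's bound is tight \cite[Exercise 8.3]{MRT} uses classes whose diameters are comparable to $\barD$. The closest result for a whole family of algorithms is that of Kivinen, Warmuth and Auer \cite{KWA}, who prove lower bounds for all methods whose weights lie in the span of the past examples. That family contains Euclidean e-OMM, so their bounds cannot distinguish one vector from two.

In this paper, we determine the optimal mistake bound of one-vector algorithms in the Euclidean norm, allowing arbitrary step sizes, rescalings and bias updates. For each fixed $\delta>0$, its order is
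\[
\begin{cases}
1+\dfrac{\max\{D_+,D_-\}^2}{\gamma_*^2}, & \text{if } \min\{D_+,D_-\}\le(4-\delta)\gamma_*,\\[3mm]
\min\left\{\dfrac{\barD^2}{\gamma_*^2},\ \dfrac{D_+D_-\barD}{\gamma_*^3}\right\}, & \text{if } \min\{D_+,D_-\}\ge(4+\delta)\gamma_*
\end{cases}
\]
(Theorem~\ref{thm:main}). Below the threshold $4$, one vector is as good as unlimited memory. Above it, every one-vector algorithm pays for the distance to the origin, and the smallest possible cost grows linearly with that distance. To our knowledge, previous worst-case guarantees for this family grow quadratically. The improvement requires a new treatment of the bias: if the bias is learned by appending a constant coordinate, the quadratic cost is unavoidable. For algorithms with nonnegative coefficients, including all the one-vector methods named above, a single random stream proves the lower bound, even if the algorithm is randomized.

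Section~\ref{sec:problem} defines the model. Section~\ref{sec:alg} presents two algorithms, one for each side of the threshold, and Section~\ref{sec:upper} analyzes them. Section~\ref{sec:lower} proves the lower bounds and compares the resulting guarantees. Appendix~\ref{app} treats classifiers without a bias below the threshold.

\section{Problem description}\label{sec:problem}

We use the protocol of \cite{HKNS} with the Euclidean norm on $\bbR^d$. In round $t$, the learner selects $(w_t,b_t)\in\bbR^d\times\bbR$, receives $x_t$, predicts $\sign(w_t^\top x_t+b_t)$, and observes $y_t\in\{\pm1\}$. We call $w_t^\top x+b_t$ the \emph{score} of $x$. We set $\sign(0)=1$, but all proofs also work with the opposite convention, so the two labels are interchangeable.

Streams are finite, of arbitrary length, linearly separable, and contain both labels. Let $(w_*,b_*)$ be the maximum margin classifier of a stream, with $\|w_*\|=1$, and let $\gamma_*:=\min_t y_t(w_*^\top x_t+b_*)$. Let $D_+$ and $D_-$ be the diameters of the sets of positive and negative points, and let $\barD:=\max_t\|x_t\|$. We measure lengths in units of $\gamma_*$ and give the label $+1$ to the class with the smaller diameter bound.

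\begin{assumption}\label{ass}
The stream satisfies $\gamma_*=1$, $D_+\le r_+$, $D_-\le r_-$ and $\barD\le R$. The parameters satisfy $0\le r_+\le r_-\le 2R$ and $R\ge1$, and are known to the learner.
\end{assumption}

The convex hulls of the two classes are at distance $2\gamma_*$; see \cite{BB} or \cite[Lemma 3.1]{HKNS}. Hence any two points of the stream are within distance
\[
\Delta:=r_++r_-+2.
\]

\begin{definition}[One-vector algorithms]\label{def}
A \emph{one-vector algorithm} maintains a vector $v_t$ with
\[
v_1=0,\qquad v_{t+1}=\alpha_tv_t+\beta_ty_tx_t,
\]
and uses a scalar multiple of $v_t$ as $w_t$. This multiple, the bias $b_t$, and the coefficients $\alpha_t,\beta_t\in\bbR$ may be arbitrary functions of everything observed when they are chosen. The algorithm is \emph{monotone} if $\alpha_t,\beta_t\ge0$ always, and \emph{homogeneous} if $b_t=0$ always.
\end{definition}

Let $M(r_+,r_-,R)$ be the smallest mistake bound that deterministic one-vector algorithms can guarantee under Assumption~\ref{ass} in all dimensions. Define $M_0(r_+,r_-,R)$ in the same way for homogeneous algorithms and streams with $b_*=0$.

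Novikoff's theorem \cite{Nov} says that the perceptron makes at most $\|w\|^2\max_t\|x_t\|^2$ mistakes whenever $y_tw^\top x_t\ge1$ for all $t$. We apply it directly, and also to the points $(x_t,R)$ with $w=(w_*,b_*/R)$. Since $|b_*|\le R$, this gives
\begin{equation}\label{eq:nov}
M_0\le R^2,\qquad M\le4R^2.
\end{equation}

\begin{remark}[Scope of the model]
Suppose an algorithm stores one vector and any number of scalars, and commutes with orthogonal transformations, which act on the vector and leave the scalars fixed. Reflection in $\spn\{v_t,x_t\}$ fixes the input of its update, so it must fix $v_{t+1}$. Likewise, reflection in $\spn\{v_t\}$ must fix $w_t$. Every such algorithm therefore satisfies Definition~\ref{def}. The definition lets the coefficients depend on the entire history, which only strengthens the lower bounds. Our algorithms store one vector and $O(1)$ scalars, and take $O(d)$ operations per round.
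\end{remark}

\section{Two one-vector algorithms}\label{sec:alg}

The difference $p-x$ of a positive and a negative point is unchanged by translation, which is what e-OMM and PUMMA exploit. A one-vector algorithm can also add such a difference. After subtracting a multiple of $x$, it predicts $-1$ until a positive point $p$ arrives, and then adds the same multiple of $p$. This costs one extra mistake. The difficulty is that $p$ is chosen by the adversary and need not be misclassified by the previous classifier. Algorithm~\ref{alg:pair} relies on the fact, proved below, that every $p$ is useful when $r_+<4$.

\begin{algorithm}[ht]
\caption{Pairing algorithm, for $r_+\le4-\delta$ and $\delta\in(0,1]$}\label{alg:pair}
Set $\eta:=\delta/4$ and $\beta:=\delta/(4\Delta^2)$\;
Predict $+1$ until a negative point $x$ arrives, and store $-x$\;
Predict $-1$ until a positive point $p$ arrives\;
Set $w\gets(p-x)/\|p-x\|$ and $b\gets\eta-w^\top p$\;
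\While{the stream continues}{
Predict with $(w,b)$ until a mistake occurs\;
\eIf{the mistake is on a positive point $q$}{
$b\gets\eta-w^\top q$\;
}{
Call the negative point $x$, and store $w-\beta x$ in place of $w$\;
Predict $-1$ until a positive point $p$ arrives\;
Set $w\gets\dfrac{w+\beta(p-x)}{\|w+\beta(p-x)\|}$, and then $b\gets\eta-w^\top p$\;
}
}
\end{algorithm}

For larger classes, Algorithm~\ref{alg:ladder} uses the perceptron's weight update. It counts the excess $k$ of negative over positive updates, and moves the bias so as to keep this excess small.

\begin{algorithm}[ht]
\caption{Ladder perceptron, for $r_+\ge1$}\label{alg:ladder}
Set $\Lambda:=\Delta(R+\Delta)$ and $\eta:=32r_+\Lambda$\;
Predict $-1$ until a positive point $u$ arrives, and store only the number $\|u\|^2$\;
Set $w\gets0$, $b\gets0$, $k\gets0$, and predict with $(w,b)$ from now on\;
\For{each mistake $(x,y)$}{
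$\nu\gets(\|x\|^2+\|u\|^2)/2$\;
(N) If $y=-1$: set $w\gets w-x$, \ $b\gets b+\nu-\eta-\Delta^2/2$, \ $k\gets k+1$\;
(P) Else, if $k\ge1$: set $w\gets w+x$, \ $b\gets b-\nu+\eta$, \ $k\gets k-1$\;
(B) Else: set $b\gets b+\eta$\;
}
\end{algorithm}

\begin{remark}[The bias update]
We have $x^\top u=\nu-\|x-u\|^2/2$. The term $\nu$ therefore cancels the effect of the weight update on the score of $u$, up to $\Delta^2/2$, although $u$ is not stored. That score then moves by roughly $\pm\eta$ at each mistake. Viewing $k$ as an inventory and the score as a price, the rule resembles the ladder strategies for market making studied by Chakraborty and Kearns \cite{CK}.
\end{remark}

Both algorithms are monotone one-vector algorithms. Constant predictions are made with $w_t=0$ and $b_t=\pm1$.

\section{Performance guarantees}\label{sec:upper}

\subsection{Guarantees for the pairing algorithm}

We measure progress by $a:=w_*^\top w$. The next lemma is the source of the constant $4$.

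\begin{lemma}\label{lem:four}
Let $\|w\|=1$, $a=w_*^\top w\ge0$ and $\eta\ge0$. Let $p,q$ be positive points, and let $x$ be a negative point with $w^\top x\ge w^\top q-\eta$. Then
\[
(w_*-aw)^\top(p-x)\ge2-r_+/2-\eta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
The vector $aw-a^2w_*$ has norm $a\sqrt{1-a^2}\le1/2$. Thus
\[
aw^\top(p-x)\le aw^\top(p-q)+\eta\le a^2w_*^\top(p-q)+r_+/2+\eta,
\]
and consequently
\[
(w_*-aw)^\top(p-x)\ge w_*^\top\big((1-a^2)p+a^2q-x\big)-r_+/2-\eta.
\]
The inner product on the right is at least $2$, because $(1-a^2)p+a^2q$ is a convex combination of positive points.
\end{proof}

\begin{theorem}\label{thm:pair}
Under Assumption~\ref{ass} with $r_+\le4-\delta$ and $\delta\in(0,1]$, Algorithm~\ref{alg:pair} makes at most $700\Delta^2/\delta^3$ mistakes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
After initialization, $a\ge2/\Delta>0$. Consider an update of $w$ with $a\ge0$. The current bias is $\eta-w^\top q$ for some positive point $q$, so the misclassified negative point $x$ satisfies the hypothesis of Lemma~\ref{lem:four}. With $z:=p-x$, we obtain $(w_*-aw)^\top z\ge\delta/4$.

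The norm $N:=\|w+\beta z\|$ lies in $[7/8,9/8]$ and satisfies $N\le(1+N^2)/2\le1+\beta w^\top z+\beta^2\Delta^2/2$. Hence $a$ increases by
\begin{equation}\label{eq:gain}
\frac{a+\beta w_*^\top z-aN}{N}\ge\frac{\beta\delta/4-\beta^2\Delta^2/2}{N}\ge\frac{\delta^2}{36\Delta^2}.
\end{equation}
As $a\le1$, the updates of $w$ divide the run into at most $37\Delta^2/\delta^2$ \emph{epochs}. Within an epoch, each mistake of $(w,b)$ on a positive point lowers the reference value $w^\top q$ by at least $\eta$. There are at most $r_+/\eta\le16/\delta$ such mistakes, and two more complete the epoch. Including initialization, the total is at most $2+(37\Delta^2/\delta^2)(18/\delta)\le700\Delta^2/\delta^3$.
\end{proof}

\subsection{Guarantees for the ladder perceptron}

We analyze Algorithm~\ref{alg:ladder} in coordinates centered at $u$. Define
\[
\xi:=x-u,\qquad z:=w+ku,\qquad\psi:=-(w^\top u+b)-\eta k.
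\]
The score of $x$ is then
\begin{equation}\label{eq:score}
f(x)=z^\top\xi-ku^\top\xi-\psi-\eta k.
\end{equation}
Initially $(z,k,\psi)=(0,0,0)$. Using $x^\top u=\nu-\|\xi\|^2/2$, we find that the three steps replace $(z,k,\psi)$ by
\[
\begin{array}{ll}
\text{(N)}&\big(z-\xi,\ k+1,\ \psi+(\Delta^2-\|\xi\|^2)/2\big),\\[1mm]
\text{(P)}&\big(z+\xi,\ k-1,\ \psi+\|\xi\|^2/2\big),\\[1mm]
\text{(B)}&\big(z,\ 0,\ \psi-\eta\big).
\end{array}
\]
Let $Z$ be the largest value of $\|z\|$ during the run. Only step (B) decreases $\psi$. Just before such a step we have $k=0$, $f(x)\le0$ and $\|\xi\|\le r_+$, so $\psi\ge-Zr_+$. Therefore, at all times,
\begin{equation}\label{eq:psi}
\psi\ge-Zr_+-\eta.
\end{equation}
We follow Novikoff's argument, replacing the squared norm by the potential
\[
\Phi:=\tfrac12\|z\|^2+k\psi+\tfrac12(\eta-\Lambda)k^2.
\]

\begin{lemma}\label{lem:pot}
Step (B) leaves $\Phi$ unchanged. Steps (N) and (P) each increase $\Phi$ by at most $Z/4+\eta$.
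\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The first claim holds because $k=0$ in step (B). For the others, note that $|u^\top\xi|+\Delta^2/2\le\Lambda$ and $\Delta^2\le\Lambda$. All quantities below are evaluated before the step.

In step (N) we have $f(x)\ge0$. Expanding and using \eqref{eq:score}, the change in $\Phi$ is
\[
-f(x)+k\Big(-u^\top\xi+\frac{\Delta^2-\|\xi\|^2}{2}-\Lambda\Big)+\frac{\Delta^2+\eta-\Lambda}{2}\le\frac\eta2.
\]
In step (P) we have $f(x)\le0$, and the change is
\begin{equation}\label{eq:P}
f(x)+k\Big(u^\top\xi+\frac{\|\xi\|^2}{2}+\Lambda\Big)+\frac{\eta-\Lambda}{2}\le f(x)+2\Lambda k+\frac\eta2.
\end{equation}
Here $\|\xi\|\le r_+$, so \eqref{eq:score}, \eqref{eq:psi} and $\Lambda\le\eta/2$ give $f(x)\le2Zr_++\eta-\eta k/2$. Since $r_+\ge1$,
\[
2\Lambda k=\frac{\eta k}{16r_+}\le\frac{2Zr_++\eta-f(x)}{8r_+}\le\frac Z4+\frac\eta8-\frac{f(x)}8.
\]
Substituting into \eqref{eq:P} completes the proof.
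\end{proof}

\begin{theorem}\label{thm:ladder}
Under Assumption~\ref{ass} with $r_+\ge1$, Algorithm~\ref{alg:ladder} makes at most
\[
17\eta=544\,r_+\Delta(R+\Delta)=O(r_+r_-R)
\]
mistakes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Let $(x_i,y_i)$, $i=1,\dots,n$, be the examples used in steps (N) and (P). At the end of the run, $w=\sum_iy_ix_i$ and $k=-\sum_iy_i\ge0$. Hence
\[
Z\ge w_*^\top z=\sum_{i=1}^ny_i(w_*^\top x_i+b_*)+k(w_*^\top u+b_*)\ge n.
\]
By Lemma~\ref{lem:pot}, we thus have $\Phi\le Z^2/4+Z\eta$ throughout the run. For a lower bound on $\Phi$, use \eqref{eq:psi} and minimize over $k$. At a time when $\|z\|=Z$, this gives
\[
\Phi\ge\frac{Z^2}{2}-\frac{(Zr_++\eta)^2}{2(\eta-\Lambda)}\ge\frac{Z^2}{2}-\frac{2Z^2r_+^2}{\eta}-2\eta\ge\frac{7Z^2}{16}-2\eta,
\]
where we used $\eta\ge32r_+^2$. Therefore $3Z^2/16\le\eta(Z+2)$. If $n\ge1$, then $Z+2\le3Z$, and so $n\le Z\le16\eta$. If $n=0$, then $Z=0$ and the same bounds hold.

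Let $n'$ be the number of steps (B). The final value of $\psi$ is at most $n\Delta^2/2-n'\eta$. By \eqref{eq:psi},
\[
n'\le1+\frac{Zr_++n\Delta^2/2}{\eta}\le1+16r_++8\Delta^2\le\eta-1.
\]
The total number of mistakes is $1+n+n'\le17\eta$. Finally, $\Delta\le4r_-\le8R$.
\end{proof}

\section{Lower bounds and theoretical complexity comparisons}\label{sec:lower}

The lower bounds confine the stored vector to a plane that makes an angle of about $45^\circ$ with $w_*$. As long as the adversary finds mistakes inside this plane, the stored vector cannot leave it. Otherwise the adversary rotates the plane slightly about the stored vector and finds a mistake in the new plane. We show that these rotations change the angle with $w_*$ very slowly.

\subsection{A three-dimensional instance}\label{sec:instance}

Fix $\delta\in(0,1]$, and put $\epsilon:=\delta/40$ and $\kappa:=\epsilon^2/1000$. In this subsection and the next we assume
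\begin{equation}\label{eq:range}
4+\delta\le r_+\le r_-\le\kappa R.
\end{equation}
Define
\[
c:=R/2,\qquad\ell:=4+10\epsilon,\qquad n:=\max\{1,\lfloor r_+/10\rfloor\},\qquad L:=n\ell/2.
\]
We treat general and homogeneous algorithms together, using
\[
(h,K):=\begin{cases}\big(\epsilon r_-,\ 2c/(\epsilon r_-)\big)&\text{in the general case},\\(0,\ 1)&\text{in the homogeneous case},\end{cases}
\]
\[
S:=\frac{6K+4L}{c^2},\qquad J:=\Big\lfloor\frac{\epsilon n}{16S\ell}\Big\rfloor.
\]
We have $r_+/10\le L\le r_+/2\le\kappa c$ and $c\ge2/\kappa$. In both cases $LK/c^2\le\kappa/(2\epsilon)$, and hence
\begin{equation}\label{eq:SL}
SL\le3\kappa/\epsilon+4\kappa^2\le\epsilon/128.
\end{equation}
The number inside the floor defining $J$ equals $\epsilon n^2/(32SL)\ge4$, so $J\ge\epsilon L/(16S\ell^2)$. Since $L/S\ge\frac1{10}\min\{c^2,Lc^2/K\}$, it follows that
\begin{equation}\label{eq:J}
J=\begin{cases}\Omega_\delta\big(\min\{R^2,r_+r_-R\}\big)&\text{in the general case},\\\Omega_\delta(R^2)&\text{in the homogeneous case}.\end{cases}
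\end{equation}

Let $\Theta:=\{-L,-L+\ell,\dots,L\}$ and $I:=[1-\epsilon,1+\epsilon]$. For a \emph{position} $\theta$ and a \emph{slope} $T$, set
\[
m(\theta):=(c,\theta,0),\qquad g(T):=(0,T,1),\qquad\Pi(\theta,T):=\spn\{m(\theta),g(T)\}.
\]
The \emph{test set} $\cT(\theta,T)\subset\Pi(\theta,T)$ consists of the positive point $m(\theta)+g(T)$ and the two negative points $(1\pm h/c)m(\theta)-g(T)$, which coincide if $h=0$. Our streams consist of test points with $\theta\in\Theta$ and $T\in I$, followed by two closing points $(c,0,\pm1)$ with labels $\pm1$.

\begin{lemma}\label{lem:valid}
Every such stream satisfies Assumption~\ref{ass} and has $b_*=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The third coordinate of each point is its label, and the closing points are at distance $2$. Thus $\gamma_*=1$ and $(w_*,b_*)=((0,0,1),0)$. The positive and negative points, including the closing ones, lie respectively in
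\[
\{(c,Y,1):|Y-1|\le L+\epsilon\},\qquad\{(X,Y,-1):|X-c|\le h,\ |Y+1|\le L+h+\epsilon\}.
\]
We have $2L+2\epsilon\le(1-\delta/10)r_+$. Indeed, the left side is $4+0.3\delta$ if $n=1$, and at most $0.425r_++0.05$ otherwise. Therefore $D_+\le r_+$ and $D_-\le2L+2\epsilon+4h\le r_-$. Finally, $\barD\le c+1+r_-\le R$.
\end{proof}

A classifier in a plane $\Pi(\theta,U)$ that is correct on a test set at position $\theta$ is severely constrained. The next lemma makes this precise.

\begin{lemma}\label{lem:test}
Let $\theta\in\Theta$, $T,U\in I$ and $w\in\Pi(\theta,U)$. Suppose $(w,b)$ classifies $\cT(\theta,T)$ correctly, where $b=0$ in the homogeneous case. Then:
\begin{enumerate}
\item[(a)] $w$ is a positive multiple of $g(U)+s\,m(\theta)$ for some $s$ with $|s|\le S$;
\item[(b)] if $|\theta'-\theta|=\ell$ and $T'\in I$, then $(w,b)$ misclassifies a point of $\cT(\theta',T')$.
\end{enumerate}
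\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $A:=w^\top g(T)$ and $B:=w^\top m(\theta)$. The positive test point has a larger score than both negative ones, so $2A>(h/c)|B|$. In the homogeneous case we also have $B+A\ge0\ge B-A$. In either case, $A>0$ and $|B|\le KA$.

Write $w=\lambda g(U)+\mu m(\theta)$. Then
\[
A=(1+UT)\lambda+T\theta\mu,\qquad B=U\theta\lambda+(c^2+\theta^2)\mu.
\]
This system has determinant $G=(1+UT)c^2+\theta^2>0$. By \eqref{eq:SL} we have $2LK\le c^2/2$, so
\begin{align*}
G\lambda&=(c^2+\theta^2)A-T\theta B\ge(c^2-2LK)A\ge c^2A/2,\\
G|\mu|&=|(1+UT)B-U\theta A|\le(3K+2L)A.
\end{align*}
This proves (a) with $s=\mu/\lambda$.

For (b), rescale the classifier so that $w=(sc,W,1)$, where $W=U+s\theta\ge1-2\epsilon$. Suppose it is correct on both test sets. Name their parameters $(\theta_1,T_1)$ and $(\theta_2,T_2)$ so that $\theta_2=\theta_1+\ell$. The point $m(\theta_2)-g(T_2)$ is the midpoint of two negative test points, so its score is less than that of $m(\theta_1)+g(T_1)$. The difference of these scores gives
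\[
0<2-W(\ell-T_1-T_2)\le2-(1-2\epsilon)(2+8\epsilon)=-4\epsilon+16\epsilon^2<0,
\]
a contradiction.
\end{proof}

\subsection{Mistake lower bounds}

We first allow arbitrary coefficients.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Every deterministic one-vector algorithm makes at least $J$ mistakes on some stream in $\bbR^3$ that satisfies Assumption~\ref{ass} and has $b_*=0$. For homogeneous algorithms, this holds with the homogeneous value of $J$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The adversary plays $J$ rounds and then appends the closing points. It maintains a state $(\theta,T)\in\Theta\times I$ such that $v_t\in\Pi(\theta,T)$, starting from $(-L,1)$.

If $(w_t,b_t)$ misclassifies a point of $\cT(\theta,T)$, the adversary presents that point and keeps its state. Then $v_{t+1}\in\Pi(\theta,T)$.

Otherwise, Lemma~\ref{lem:test}(a) with $U=T$ shows that $w_t$, and hence $v_t$, is a nonzero multiple of $g(T)+s\,m(\theta)$ with $|s|\le S$. Let $\chi:=\sign(T-1)$, and choose $\sigma\in\{\pm1\}$ such that
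\begin{equation}\label{eq:sigma}
\sigma(2S\theta/L-\chi s)\le0.
\end{equation}
The adversary \emph{moves} to
\[
\theta':=\theta+\sigma\ell,\qquad T':=T-\sigma\ell s.
\]
If $|\theta|=L$, then \eqref{eq:sigma} forces an inward move, so $\theta'\in\Theta$ in all cases. Also $g(T')+s\,m(\theta')=g(T)+s\,m(\theta)$, so $v_t\in\Pi(\theta',T')$. Provided that $T'\in I$, Lemma~\ref{lem:test}(b) gives a misclassified point of $\cT(\theta',T')$. The adversary presents it, and $v_{t+1}\in\Pi(\theta',T')$.

It remains to show that the slope stays in $I$. By \eqref{eq:sigma}, every move satisfies
\begin{equation}\label{eq:drift}
\chi(T'-1)+\frac SL\theta'^2\le\chi(T-1)+\frac SL\theta^2+\frac{S\ell^2}{L}.
\end{equation}
Let $T_j$ be the slope after $j\le J$ moves, and suppose inductively that the earlier slopes lie in $I$. Let $i$ be the least index for which $T_i-1,\dots,T_j-1$ all have the same sign. Either $i=0$ or the $i$th move changed the sign, so $|T_i-1|\le S\ell$. Summing \eqref{eq:drift} over the remaining moves yields
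\[
|T_j-1|\le S\ell+SL+\frac{JS\ell^2}{L}\le3SL+\frac\epsilon8<\epsilon.
\]
Thus each of the $J$ rounds is a mistake, and Lemma~\ref{lem:valid} completes the proof.
\end{proof}

This stream is tailored to the algorithm. For monotone algorithms, a stream generated independently of the learner works as well.

\begin{theorem}\label{thm:random}
Assume \eqref{eq:range}. In each of the general and homogeneous cases, there is a distribution over streams in $\bbR^3$, all satisfying Assumption~\ref{ass} with $b_*=0$, on which every randomized monotone one-vector algorithm of that type makes at least $J/6$ mistakes in expectation.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\theta_0,\dots,\theta_J$ be simple random walk on the path $\Theta$, started from its stationary distribution. This distribution gives the two endpoints total mass $1/n$. In each round, after the learner selects its classifier, the walk takes its next step with probability $\pi:=1/(24J)$. Then one of the three points of $\cT(\theta,1)$ is drawn uniformly, where $\theta$ is the current position. The closing points follow the round containing the $J$th step. We may assume that the expected number of mistakes is at most $J$.

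Call a round \emph{exposed} if its classifier errs on the test set at the position held at the start of the round. Such a round is a mistake with conditional probability at least $(1-\pi)/3\ge1/6$. The expected number of exposed rounds is therefore at most $6J$. Hence the probability that the walk ever steps in an exposed round is at most $6J\pi=1/4$.

Every test point at position $\theta$ satisfies $yx\in g(1)+\bbR\,m(\theta)$. By monotonicity, a nonzero stored vector has a positive third coordinate, so it can be written uniquely as
\[
v=\lambda\big(g(1+\tau)+s\,m(\theta)\big),\qquad\lambda>0.
\]
Set $s=\tau=0$ when $v=0$. An update of the algorithm multiplies $\tau$ by a number in $[0,1]$. A step of the walk from $\theta$ to $\theta'$ changes $\tau$ by $-s(\theta'-\theta)$.

Let $s_j$ be the value of $s$ just before the $j$th step, truncated to $[-S,S]$, and put $A_j:=\sum_{i\le j}s_i(\theta_i-\theta_{i-1})$. Each term has absolute value at most $S\ell$. The terms with $|\theta_{i-1}|<L$ are martingale differences, and the expected number of other terms is $J/n$. Doob's $L^2$ inequality and \eqref{eq:SL} give
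\[
\mathbb{E}\max_{j\le J}|A_j|\le2S\ell\sqrt J+\frac{S\ell J}{n}\le\frac12\sqrt{2\epsilon SL}+\frac\epsilon{16}\le\frac\epsilon8.
\]
By Markov's inequality, with probability at least $1/2$ we have both $\max_j|A_j|\le\epsilon/2$ and no step in an exposed round.

On this event, $|\tau|\le\epsilon$ throughout. Indeed, $\tau=0$ before the first step. If the bound holds up to step $j$, then Lemma~\ref{lem:test}(a) with $U=1+\tau$ and $T=1$ shows that none of $s_1,\dots,s_j$ was truncated. Until the next step, therefore,
\[
\tau=-\sum_{i\le j}\omega_is_i(\theta_i-\theta_{i-1})\qquad\text{for some }0\le\omega_1\le\dots\le\omega_j\le1.
\]
Summation by parts gives $|\tau|\le2\max_i|A_i|\le\epsilon$.

By Lemma~\ref{lem:test}(b), on this event the classifier errs on the new test set at each of the $J$ steps. The expected number of steps at which it errs on the new test set is thus at least $J/2$. Whether it does so is determined before the test point is drawn, so each such step gives a mistake with conditional probability at least $1/3$.
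\end{proof}

\begin{remark}[Appending a coordinate]\label{rem:append}
A common way to learn the bias is to run a homogeneous algorithm on the points $(x_t,C)$ for a constant $C$. This is how the perceptron, ROMMA and ALMA are run in \cite{HKNS}. In our homogeneous instance, every point has first coordinate $c$. Up to a linear isometry, appending $C$ replaces $c$ by $\sqrt{c^2+C^2}$, and Lemma~\ref{lem:test} remains valid with the same $S$. The $\Omega_\delta(R^2)$ bounds of Theorems~\ref{thm:lower} and \ref{thm:random} therefore hold for every choice of $C$.
\end{remark}

\subsection{Comparison of theoretical guarantees}

We need one more lower bound. It is a variant of the classical example \cite[Exercise 8.3]{MRT} and places no restriction on memory.

\begin{lemma}\label{lem:classical}
Under Assumption~\ref{ass}, in a suitable dimension, every deterministic algorithm in the protocol of Section~\ref{sec:problem} can be forced to make $\max\{1,\lfloor r_-^2/16\rfloor\}$ mistakes.
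\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
One mistake is forced, with $b_*=0$, by giving suitable opposite labels to $e_1$ and $-e_1$. Suppose $d:=\lfloor r_-^2/16\rfloor\ge1$, and put $\rho:=2\sqrt d\le r_-/2$. In round $i\le d$, if the classifier labels the origin negative, present the origin as a positive point. Otherwise it labels one of $\pm\rho e_i$ positive; present that point as negative. Finally, append the positive point $0$ and the negative points $\rho e_i$ for the unused indices $i$. The convex hulls are at distance $\rho/\sqrt d=2$, while $D_+=0$, $D_-\le r_-$ and $\barD\le R$.
\end{proof}

Combining the preceding results gives the optimal mistake bounds.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1]$. The following hold with implied constants depending only on $\delta$.
\begin{enumerate}
\item[(i)] If $r_+\le4-\delta$, then $M(r_+,r_-,R)\asymp1+r_-^2$, and $M_0(r_+,r_-,R)$ is bounded by a function of $r_-$ and $\delta$ alone.
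\item[(ii)] If $r_+\ge4+\delta$, then
\[
M(r_+,r_-,R)\asymp\min\{R^2,\ r_+r_-R\},\qquad M_0(r_+,r_-,R)\asymp R^2,
\]
and both lower bounds hold in dimension three.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:pair}, Lemma~\ref{lem:classical} and Appendix~\ref{app}. The upper bounds in (ii) are \eqref{eq:nov} and Theorem~\ref{thm:ladder}.

For the lower bounds in (ii), one forced mistake suffices if $R<5/\kappa$. Otherwise replace $r_\pm$ by $\min\{r_\pm,\kappa R\}$. The new parameters satisfy \eqref{eq:range}, and each is at least $\kappa/2$ times the old one. Now apply Theorem~\ref{thm:lower} and \eqref{eq:J}.
\end{proof}

Table~\ref{tab} summarizes the comparison. The upper bound in its last row follows by storing $x_1$ and applying \eqref{eq:nov} to the points $x_t-x_1$. The guarantee for e-OMM in \cite{HKNS} has this order up to a logarithm, which does not appear in the analysis of the two-point iteration in \cite{HP}.

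\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithms & $r_+\le4-\delta$ & $r_+\ge4+\delta$\\
\midrule
One vector, no bias (with $b_*=0$) & bounded in $R$ & $R^2$\\
One vector, arbitrary bias & $1+r_-^2$ & $\min\{R^2,\ r_+r_-R\}$\\
Two vectors, or unlimited memory & $1+r_-^2$ & $r_-^2$\\
\bottomrule
\end{tabular}
\caption{Orders of the optimal mistake bounds for fixed $\delta$ and $r_+\le r_-$.}\label{tab}
\end{table}

\begin{example}
Let $r_+=r_-=5$ and let $R$ grow. The streams of Section~\ref{sec:instance} then use only two positions, and those of Theorem~\ref{thm:random} contain at most eight distinct points. On them, e-OMM makes $O(1)$ mistakes by \cite[Theorem 4.1]{HKNS}. The best one-vector algorithm has a mistake bound of order $R$. The perceptron, ROMMA and ALMA make $\Omega(R^2)$ mistakes in expectation on the homogeneous instance, however their nonnegative coefficients and appended coordinate are tuned.

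In contrast, the example of \cite[Example 5.1]{HKNS} has class diameters below $\gamma_*$. By Theorem~\ref{thm:main}(i), the failure of the perceptron in that whole regime can be repaired by changing its coefficients alone.
\end{example}

\begin{remark}[Limits of the results]
Theorem~\ref{thm:main} does not cover the single value $r_+=4$, and we have not optimized the dependence on $\delta$. Unlike e-OMM, our algorithms use the margin and the bounds in Assumption~\ref{ass}. We also do not know whether a randomized algorithm with coefficients of both signs can do better on streams fixed in advance.
\end{remark}

\appendix
\section{Homogeneous algorithms below the threshold}\label{app}

We prove the bound on $M_0$ in Theorem~\ref{thm:main}(i). Assume $b_*=0$ and $r_+\le4-\delta$. Let $C$ be sufficiently large in terms of $\delta$ and $\Delta$. If $\|x_1\|\le C$, the learner runs the perceptron and makes at most $1+(C+\Delta)^2$ mistakes.

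Otherwise, put $c:=\|x_1\|+\Delta$ and replace each point $x$ by $cx/\|x\|$. This changes neither homogeneous predictions nor the allowed updates, and it preserves $yw_*^\top x\ge1$. It multiplies distances by at most $c/(c-2\Delta)$, since projection onto the ball of radius $c-2\Delta$ is nonexpansive. After halving $\delta$ and doubling $\Delta$, we may therefore assume that all points have norm $c$. Lemma~\ref{lem:four} and \eqref{eq:gain} still apply, as they use only the margin inequality and the diameter bounds. Any two points now satisfy $x^\top x'\ge c^2-\Delta^2/2>0$.

Run Algorithm~\ref{alg:pair} with $b=0$ and two changes.
\begin{enumerate}
\item Wherever it would set $b\gets\eta-w^\top q$ for the current positive point $q$, rotate $w$ within $\spn\{w,q\}$ through the smallest angle that gives $w^\top q=\eta$. All scores then have absolute value at most $\Delta+1$.
\item Make the constant predictions with the stored vector itself. In the initialization, storing $x_1$ predicts $+1$ on all points, and storing $-x$ predicts $-1$; the first round may cost one extra mistake. Later, $w-\beta x$ gives every point a score of at most $\Delta+1-\beta(c^2-\Delta^2/2)<0$.
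\end{enumerate}
Since $p^\top(p-x)=\|p-x\|^2/2$, we have $|w^\top p|\le\Delta/2$ after initialization, and $|w^\top p|\le\frac87(\Delta+\frac98)\le2\Delta$ after each pair update. Thus $|w^\top q|\le2\Delta$ before every rotation. For $c\ge4\Delta$ the rotation is well defined. If it changes $w^\top q$ by $\rho$, it moves $w$ by at most $2|\rho|/c\le6\Delta/c$, because $\arcsin$ is $2$-Lipschitz on $[-1/2,1/2]$.

When $w$ misclassifies a positive point, we have $\rho\ge\eta$, so the score of every positive point rises by at least $\rho-8\rho/c\ge\eta/2$. The positive point that opened the epoch starts with score $\eta$, and its score is at most $\eta+4$ after each rotation. An epoch therefore contains at most $8/\eta$ such mistakes, and its rotations change $a=w_*^\top w$ by at most $(1+8/\eta)\,6\Delta/c$ in total. For large $C$, this is less than $\delta^2/(72\Delta^2)$.

Initially $a\ge2/\Delta$. By \eqref{eq:gain}, $a$ stays positive and gains at least $\delta^2/(72\Delta^2)$ in each completed epoch. The algorithm thus makes $O(\Delta^2/\delta^3)$ mistakes when $\|x_1\|>C$. In both cases the bound is independent of $R$. \qed

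\begin{thebibliography}{99}
\bibitem{BT} H.~H. Bauschke and T.~T. Tung. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265, 2026.
\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. In \emph{ICML}, 2000.
\bibitem{CK} T.~Chakraborty and M.~Kearns. Market making and mean reversion. In \emph{ACM Conference on Electronic Commerce}, 2011.
\bibitem{Cra} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz and Y.~Singer. Online passive-aggressive algorithms. \emph{JMLR}, 7:551--585, 2006.
\bibitem{Gen} C.~Gentile. A new approximate maximal margin classification algorithm. \emph{JMLR}, 2:213--242, 2001.
\bibitem{Gil} E.~G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM Journal on Control}, 4:61--80, 1966.
\bibitem{HP} S.~Har-Peled. A simple algorithm for maximum margin classification, revisited. arXiv:1507.01563, 2015.
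\bibitem{HKNS} N.~Ho-Nguyen, F.~K{\i}l{\i}n\c{c}-Karzan, E.~Nguyen and L.~Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670, 2025.
\bibitem{IHT} K.~Ishibashi, K.~Hatano and M.~Takeda. Online learning of maximum $p$-norm margin classifiers with bias. In \emph{COLT}, 2008.
\bibitem{KWA} J.~Kivinen, M.~K. Warmuth and P.~Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. \emph{Artificial Intelligence}, 97:325--343, 1997.
\bibitem{LKS} Y.~LeCun, I.~Kanter and S.~A. Solla. Eigenvalues of covariance matrices: application to neural-network learning. \emph{Physical Review Letters}, 66:2396--2399, 1991.
\bibitem{LL} Y.~Li and P.~M. Long. The relaxed online maximum margin algorithm. \emph{Machine Learning}, 46:361--387, 2002.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2012.
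\bibitem{Nov} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{PT} C.~Panagiotakopoulos and P.~Tsampouka. The role of weight shrinking in large margin perceptron learning. arXiv:1205.4698, 2012.
\bibitem{Ros} F.~Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. \emph{Psychological Review}, 65:386--408, 1958.
\end{thebibliography}

\end{document}
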